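# An Elementary Consistency Proof for the Factorized Information Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Fujimaki and Morinaga's theorem that the factorized information criterion (FIC) of a mixture model is asymptotically consistent with the marginal log-likelihood. FIC is never smaller than BIC, so only a one-sided estimate is needed, and integration over a small box supplies it. No Laplace approximation is used. The argument gives 1) an error of $o(N)$ without differentiability or identifiability, 2) an error of $O(\log N)$ for Lipschitz components, which is optimal, and 3) the exact condition for consistency of the FAB lower bound. A separate refinement gives an error of $O(1)$ when the mixture itself is regular.

## 1 Introduction

Bayesian model selection compares marginal likelihoods, which can rarely be computed for mixtures. The classical substitute, BIC [10], is derived for regular models. Fujimaki and Morinaga [4] introduced FIC as an alternative, together with an algorithm, factorized asymptotic Bayesian inference (FAB), that maximizes a lower bound of it. Their main result is that FIC is asymptotically consistent with the marginal log-likelihood [4, Theorem 3]. They extend this to the FAB lower bound [4, Theorems 7 and 8].

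The sketch in [4] applies the Laplace method separately to each assignment of the data to components. So do the later arguments of Fujimaki and Hayashi [3] and of Hayashi, Maeda and Fujimaki [6]; the latter state an $O(1)$ error for a generalized criterion. Completing this route requires control of the expansion over exponentially many assignments. These include assignments with nearly empty components, for which the discarded Fisher determinants are unbounded. The sketch in [4] also uses the exact posterior of the assignments, which lies outside the product family adopted there.

This paper avoids both difficulties. Its contributions are as follows.

**Consistency of FIC** Where [4] makes "asymptotically consistent" quantitative, in the sketch of its Theorem 7, it means that the difference divided by the sample size $N$ tends to zero. We prove this almost surely, using Jensen's inequality, a finite cover and the law of large numbers. The whole proof is Section 3.

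**Consistency of FAB** The same estimate shows that a converged FAB bound is consistent exactly when its parameter maximizes the log-likelihood up to $o(N)$. The sketch in [4] takes convergence to the maximum likelihood (ML) estimator for granted. We show that this requirement cannot be omitted.

We also examine stronger readings of the theorem:

1. Under a Lipschitz condition, the error is $O(\log N)$.
2. For an overfitted mixture, it can be of exact order $\log N$.
3. For a regular mixture, it is $O(1)$.

The ingredients are known. The closest are the mixture inequalities of Liu and Narayan [8], Gassiat and Boucheron [5], and Chambaz, Garivier and Gassiat [2]. These compare a likelihood with a Bayesian marginal one hidden sequence at a time, for particular conjugate families. Our finite cover follows Wald [11], the shrunken simplex is from Blum and Kalai [1], and identity (7) is the free-energy identity of Neal and Hinton [9]. Logarithmic terms of variational bounds in overfitted mixtures are studied in [12, 13]. What we add is that a crude one-sided mixture inequality already proves the theorems of [4].

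## 2 Preliminaries

A model $M$ is a mixture $p(x|\theta)=\sum_{c=1}^C\alpha_c\,p_c(x|\phi_c)$, whose components may be of different types. The parameter $\theta=(\alpha,\phi_1,\dots,\phi_C)$ ranges over $\Theta=\Delta\times\prod_c\Phi_c$. Here $\Delta$ is the probability simplex and $\Phi_c$ is the closure of a nonempty open subset of $\mathbb R^{\mathcal D_c}$. The dimension of $\Theta$ is $\mathcal D=C-1+\sum_c\mathcal D_c$.

The data $\mathbf x=(x_1,\dots,x_N)$ are independent copies of $X$, whose law need not belong to the model. An assignment $\mathbf z=(z_{nc})$ has $z_{nc}=1$ if $x_n$ is given to component $c$, and $z_{nc}=0$ otherwise. With $\Pi$ denoting the prior, put

$$
p(\mathbf x,\mathbf z|\theta)=\prod_{n,c}\bigl(\alpha_c\,p_c(x_n|\phi_c)\bigr)^{z_{nc}},\qquad
p(\mathbf x,\mathbf z|M)=\int p(\mathbf x,\mathbf z|\theta)\,d\Pi(\theta).
$$

Summing over $\mathbf z$ gives $p(\mathbf x|\theta)$ and the marginal likelihood $p(\mathbf x|M)$. We write

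$$
\ell(\theta)=\log p(\mathbf x|\theta),\qquad \hat\ell=\sup_\theta\ell(\theta),\qquad \bar p(\mathbf z)=\sup_\theta p(\mathbf x,\mathbf z|\theta).
$$

When $\ell(\theta)>-\infty$, let $r_\theta(\mathbf z)=p(\mathbf x,\mathbf z|\theta)/p(\mathbf x|\theta)$. This distribution is a product over $n$.

The hypotheses of [4] are regular components, a complete likelihood that does not diverge, and a log prior density that is $O(1)$. The regularity conditions are not listed in full there. We use the following explicit versions, which are of the kind used for consistency of ML estimators [11].

- **B1** We have $p_c(x|\phi)=h_c(x)e^{f_c(x,\phi)}$, with $h_c\ge0$ and $\sum_ch_c(X)>0$ almost surely. The function $f_c$ is continuous in $\phi$, and $E\sup_{\phi\in K}|f_c(X,\phi)|<\infty$ for every compact $K\subset\Phi_c$.
- **B2** If $\Phi_c$ is not compact, then $E\sup_\phi f_c(X,\phi)^+<\infty$, and $\Phi_c$ has a metrizable compactification such that, for each added point, $f_c(X,\phi)\to-\infty$ almost surely as $\phi$ tends to that point.
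- **B3** The prior is a probability distribution with an almost everywhere positive density.

Condition **B2** is empty when $\Theta$ is compact, as in [6]. It lets us treat unbounded parameter sets as well (Section 5.1). For the logarithmic rate we add:

- **B4** Each $\Phi_c$ is compact and convex, the prior density is bounded away from zero, and $|f_c(x,\phi)-f_c(x,\psi)|\le\Lambda(x)|\phi-\psi|$ with $E\Lambda(X)<\infty$.

All asymptotic statements hold almost surely as $N\to\infty$.

## 3 Consistency of FIC for Mixture Models

For component sizes $n_1,\dots,n_C\in[0,N]$, define

$$
\operatorname{pen}(n_1,\dots,n_C)=\frac{C-1}{2}\log N+\sum_c\frac{\mathcal D_c}{2}\log\max(1,n_c)\ \in\ \Bigl[0,\frac{\mathcal D}{2}\log N\Bigr].\tag{1}
$$

Let $\operatorname{pen}(\mathbf z)$ be its value at $n_c=\sum_nz_{nc}$. The criterion [4, Eq. (10)] is

$$
FIC=\sup_q\sum_{\mathbf z}q(\mathbf z)\Bigl(\log\frac{\bar p(\mathbf z)}{q(\mathbf z)}-\operatorname{pen}(\mathbf z)\Bigr).\tag{2}
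$$

In (1) an empty component pays no penalty. Some convention is necessary, since the term $\log 0$ in the printed formula would make FIC infinite. The supremum in (2) may run over all distributions or only over product distributions. Our proofs cover both choices.

Let $R_N\in[0,\infty]$ be the least number such that

$$
p(\mathbf x,\mathbf z|\theta)\le e^{R_N}\,p(\mathbf x,\mathbf z|M)\qquad\text{for all }\mathbf z\text{ and }\theta.\tag{3}
$$

The first lemma reduces the theorem to a bound on $R_N$.

**Lemma 1** *We have*

$$
\log p(\mathbf x|M)-\frac{\mathcal D}{2}\log N\ \le\ \hat\ell-\frac{\mathcal D}{2}\log N\ \le\ FIC\ \le\ \log p(\mathbf x|M)+R_N.\tag{4}
$$

**Proof 1** The first inequality says that an average is at most a supremum. For the second, take $q=r_\theta$ in (2), use $\bar p(\mathbf z)/r_\theta(\mathbf z)\ge e^{\ell(\theta)}$ and (1), and take the supremum over $\theta$. For the third, Jensen's inequality gives

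$$
FIC\le\log\sum_{\mathbf z}\bar p(\mathbf z)\,e^{-\operatorname{pen}(\mathbf z)},\tag{5}
$$

and we apply $\operatorname{pen}\ge0$ and (3). ∎

The second lemma rests on the fact that a small change of parameter costs little at each observation, whichever component receives it.

**Lemma 2** *Under* **B1**–**B3**, *$R_N=o(N)$. If* **B4** *also holds, then $R_N\le\mathcal D\log N+O(1)$.*

**Proof 2** Fix $t\in(0,1)$. For $U,V\subset\Phi_c$, put

$$
w_{U,V}(x)=\sup_{\phi\in U,\ \psi\in V}\bigl(f_c(x,\phi)-f_c(x,\psi)\bigr)^+ .
$$

Given $\theta$ and sets $U_c\ni\phi_c$ and $V_c$, consider the box $B=\bigl((1-t)\alpha+t\Delta\bigr)\times\prod_cV_c$. Moving from $\theta$ to any point of $B$ multiplies $\alpha_c\,p_c(x_n|\phi_c)$ by at least $(1-t)e^{-w_{U_c,V_c}(x_n)}$. Hence, for every $\mathbf z$,

$$
p(\mathbf x,\mathbf z|M)\ \ge\ \int_Bp(\mathbf x,\mathbf z|\theta')\,d\Pi(\theta')\ \ge\ \Pi(B)\,(1-t)^N\,e^{-\sum_{n,c}w_{U_c,V_c}(x_n)}\,p(\mathbf x,\mathbf z|\theta).\tag{6}
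$$

We next choose the sets. Around a point of $\Phi_c$, let $U=V$ be a small open ball intersected with $\Phi_c$. Around an added point in **B2**, let $U$ be a small open neighborhood intersected with $\Phi_c$, and let $V\subset\Phi_c$ be a fixed bounded set of positive volume. In both cases $Ew_{U,V}(X)<t$ once $U$ is small enough, by dominated convergence. By compactness, finitely many of these sets $U$ cover $\Phi_c$. We use only the corresponding pairs $(U,V)$.

The resulting boxes lie in one bounded subset of $\Theta$ and have volume at least some $v>0$. By **B3**, there is an $\eta>0$ such that the prior density exceeds $\eta$ on all but volume $v/2$ of that subset. Thus $\Pi(B)\ge\eta v/2$, whatever $\theta$ and $N$ are. Applying the strong law of large numbers to the finitely many functions $w_{U,V}$ in (6) gives

$$
\limsup_{N\to\infty}R_N/N\le Ct-\log(1-t).
$$

Letting $t\to0$ along a sequence proves the first claim.

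Under **B4**, take instead $t=1/N$, $U_c=\{\phi_c\}$ and $V_c=(1-t)\phi_c+t\Phi_c$. Then $B=(1-t)\theta+t\Theta$, so $\Pi(B)$ is at least a constant times $N^{-\mathcal D}$. Also $(1-t)^N\ge1/4$ for $N\ge2$, and $w_{U_c,V_c}\le\Lambda\operatorname{diam}(\Phi_c)/N$. The sum in the exponent of (6) is therefore $O(1)$, uniformly in $\theta$, which proves the second claim. ∎

The main theorem follows at once.

**Theorem 3** *Under* **B1**–**B3**,

$$
\frac{FIC-\log p(\mathbf x|M)}{N}\longrightarrow0\qquad\text{almost surely.}
$$

*If* **B4** *also holds, then $FIC-\log p(\mathbf x|M)=O(\log N)$.*

**Proof 3** Insert Lemma 2 into (4). ∎

Three features of the proof are worth noting. First, no derivative or Fisher matrix appears, and no estimator has to converge. Second, the factor in (6) does not depend on $\mathbf z$, so small and empty components need no separate treatment. Third, independence of the data enters only through the law of large numbers. The proof therefore also covers stationary ergodic data, such as autoregressive mixtures with the lagged values included in $x_n$.

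## 4 Consistency of FAB and Refinements

### 4.1 The FAB Lower Bound

Let $q$ be a product distribution with marginals $q_{nc}$, and put $n_c=\sum_nq_{nc}$. Since $p(\mathbf x,\mathbf z|\theta)=e^{\ell(\theta)}r_\theta(\mathbf z)$, the FAB objective is

$$
\begin{aligned}
\mathcal G(q,\theta)&=\sum_{\mathbf z}q(\mathbf z)\log\frac{p(\mathbf x,\mathbf z|\theta)}{q(\mathbf z)}-\operatorname{pen}(n_1,\dots,n_C)\\
&=\ell(\theta)-KL(q\,\|\,r_\theta)-\operatorname{pen}(n_1,\dots,n_C).
\end{aligned}\tag{7}
$$

When all $n_c\ge1$, this is [4, Eq. (11)] with $\tilde q=q$. The shrinkage threshold in [4] enforces $n_c\ge0.01N$, and the sketch of its Theorem 7 uses $n_c\to\infty$. The value reported after $T$ iterations is $FIC_{LB}^{(T)}=\mathcal G(q^{(T)},\theta^{(T)})$.

Write $r_{nc}$ for the marginals of $r_\theta$. The V-step of FAB sets

$$
q_{nc}=s_n\,r_{nc}\,e^{-a_c},\qquad a_c=\frac{\mathcal D_c}{2N\alpha_c},\tag{8}
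$$

where $s_n$ is a normalizing constant. The M-step maximizes $\mathcal G$ over $\theta$, and in particular sets $\alpha_c=n_c/N$. The next lemma shows that the V-step stays close to $r_\theta$.

**Lemma 4** *If all $N\alpha_c\ge1$ and $q$ is given by (8), then*

$$
KL(q\,\|\,r_\theta)\le\sum_ce^{\mathcal D_c/2}\frac{n_c}{N\alpha_c}.
$$

**Proof 4** Multiplying (8) by $e^{a_c}$ and summing over $c$ gives $s_n=\sum_cq_{nc}e^{a_c}$. Since $q_{nc}\le s_nr_{nc}$,

$$
KL(q\,\|\,r_\theta)\le\sum_n\log s_n\le\sum_n(s_n-1)=\sum_cn_c(e^{a_c}-1).
$$

By convexity, $e^{a/m}-1\le(e^a-1)/m$ for $m\ge1$. Apply this with $a=\mathcal D_c/2$ and $m=N\alpha_c$. ∎

### 4.2 Consistency at Convergence

Call $(q^{(T)},\theta^{(T)})$ *converged* if it is a fixed point of the two steps and all $n_c\ge1$. The following theorem is the precise form of [4, Theorems 7 and 8].

**Theorem 5** *Under* **B1**–**B3**, *$\sup_{q,\theta}\mathcal G=\log p(\mathbf x|M)+o(N)$. Moreover, uniformly over converged points,*

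$$
\log p(\mathbf x|M)-FIC_{LB}^{(T)}=\hat\ell-\ell(\theta^{(T)})+o(N).\tag{9}
$$

*Both statements hold with $FIC$ in place of $\log p(\mathbf x|M)$. Under* **B4**, *each $o(N)$ is $O(\log N)$.*

**Proof 5** Summing (3) over $\mathbf z$ gives $0\le\hat\ell-\log p(\mathbf x|M)\le R_N$. By (1), (7) and the choice $q=r_\theta$, the supremum of $\mathcal G$ lies between $\hat\ell-\frac{\mathcal D}{2}\log N$ and $\hat\ell$. At a converged point $n_c=N\alpha_c$, so (7) and Lemma 4 give $FIC_{LB}^{(T)}=\ell(\theta^{(T)})+O(\log N)$. Lemma 2 and Theorem 3 finish the proof. ∎

Thus the FAB bound is consistent if and only if $\hat\ell-\ell(\theta^{(T)})=o(N)$. Section 5.3 gives a converged point where this fails. With finitely many candidate models, the theorem holds for all of them at once, and hence for the selected model $M^{(T)}$.

If the algorithm stops at a finite tolerance, the same computation applies. Suppose that the last iteration leaves the model unchanged and starts from weights bounded away from zero. The M-step does not decrease $\mathcal G$, so (7) and Lemma 4 give

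$$
\ell(\theta^{(T-1)})-O(\log N)\le FIC_{LB}^{(T)}\le\ell(\theta^{(T)}).
$$

### 4.3 Regular Mixtures

This subsection is not needed for Theorems 3 and 5. It shows that the error is bounded under the usual conditions for BIC, with label switching allowed.

- **B5** All $h_c=1$, and the prior density is bounded. Each $f_c$ is twice continuously differentiable in the interior of $\Phi_c$, and the supremum of $|\nabla f_c|^2+\|\nabla^2f_c\|$ over each compact subset of that interior is integrable. The function $L(\theta)=E\log p(X|\theta)$ has finitely many maximizers, all interior to $\Theta$ and with negative definite Hessians.

We use the uniform law of large numbers [7]. If $g(x,\theta)$ is measurable in $x$, continuous in $\theta$ on a compact set, and $E\sup_\theta|g(X,\theta)|<\infty$, then its sample means converge to $Eg(X,\theta)$ uniformly, almost surely.

**Theorem 6** *Under* **B1**–**B5**, *both $FIC$ and $\log p(\mathbf x|M)$ equal $\hat\ell-\frac{\mathcal D}{2}\log N+O(1)$. So does $FIC_{LB}^{(T)}$ at converged points with $\hat\ell-\ell(\theta^{(T)})=O(1)$.*

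**Proof 6** On compact subsets of the interior of $\Theta$, the first two derivatives of $\log p(x|\theta)$ and of each $\log(\alpha_cp_c(x|\phi_c))$ are bounded by a constant times $\sum_c(1+|\nabla f_c|^2+\|\nabla^2f_c\|)$. In particular, $L$ is twice continuously differentiable there.

Let $W_k$ be the union of the closed balls of radius $k\rho$ about the maximizers of $L$. Choose $\rho>0$ so that $W_3$ is interior to $\Theta$ and $\nabla^2L$ is negative definite on it. The ordinary and uniform laws of large numbers give $\kappa,K>0$ such that, for all large $N$:

- (i) $\ell\le\hat\ell-\kappa N$ outside $W_1$;
- (ii) $\nabla^2\ell\preceq-\kappa NI$ on $W_3$;
- (iii) $\|\nabla^2\log p(\mathbf x,\mathbf z|\theta)\|\le KN$ on $W_3$, for every $\mathbf z$.

By (ii), on each ball of $W_1$ we have $\ell(\theta)\le\hat\ell-\kappa N|\theta-\theta_0|^2/2$, where $\theta_0$ maximizes $\ell$ on that ball. Integrating, and using (i) and (4), we obtain

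$$
\log p(\mathbf x|M)\le\hat\ell-\frac{\mathcal D}{2}\log N+O(1)\le FIC+O(1).
$$

It remains to show $FIC\le\log p(\mathbf x|M)+O(1)$. Split the sum in (5) according to the position of a maximizer $\bar\theta$ of $p(\mathbf x,\mathbf z|\cdot)$.

If $\bar\theta\in W_2$, the gradient vanishes at $\bar\theta$. Then $\sum_nz_{nc}=N\bar\alpha_c$ is of order $N$, so $\operatorname{pen}(\mathbf z)=\frac{\mathcal D}{2}\log N+O(1)$. By (iii), $p(\mathbf x,\mathbf z|\theta)\ge e^{-K/2}\bar p(\mathbf z)$ whenever $|\theta-\bar\theta|\le N^{-1/2}$. Integration over this ball bounds the term of (5) by $O(1)\,p(\mathbf x,\mathbf z|M)$, uniformly in $\mathbf z$. These terms total $O(1)\,p(\mathbf x|M)$.

If $\bar\theta\notin W_2$, the box $(1-1/N)\bar\theta+\Theta/N$ misses $W_1$ for large $N$. By (6),

$$
\bar p(\mathbf z)\le O(N^{\mathcal D})\int_{\Theta\setminus W_1}p(\mathbf x,\mathbf z|\theta)\,d\Pi(\theta).
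$$

By (i), these terms total at most $O(N^{\mathcal D})e^{\hat\ell-\kappa N}$, which is $o(e^{FIC})$ by (4). This proves the first claim.

For the second, (i) places $\theta^{(T)}$ in $W_1$. The penalty in (7) is then $\frac{\mathcal D}{2}\log N+O(1)$, and the divergence is $O(1)$ by Lemma 4. ∎

## 5 Examples

### 5.1 Gaussian and Polynomial Curve Mixtures

Both models used in the experiments of [4] satisfy **B1** and **B2** once variances are bounded below. This excludes the divergence discussed in [4, Section 4.5].

For Gaussian components, let $\mu$ be unrestricted, let $\Sigma\succeq\sigma_0^2I$ with $\sigma_0>0$, and assume $E|X|^2<\infty$. The log-density is bounded above. A lower bound on it at a given $x$ bounds $\det\Sigma$, hence $\Sigma$, hence $\mu$. The one-point compactification therefore satisfies **B2**.

For polynomial curves, let the coefficients be unrestricted and let $\sigma\ge\sigma_0$. Assume that the regressor has no atoms, and that the response and the monomials used have finite second moments. Add a sphere of directions at infinity to the coefficient space, and add $\sigma=\infty$. The polynomial defined by a given direction is almost surely nonzero at the regressor. The density therefore tends to zero almost surely at each added point.

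### 5.2 An Overfitted Mixture

The rate $O(\log N)$ cannot be improved under **B1**–**B4**, even for a correctly specified model with regular components. Let $C=2$. The first component gives probabilities $(\phi_1,1-\phi_1)$ to the symbols $1,2$, and the second gives $(\phi_2,1-\phi_2)$ to the symbols $3,4$. Take $\Phi_c=[1/4,3/4]$, the uniform prior, and data uniform on $\{1,2\}$.

Only one assignment has positive likelihood, so $FIC=\hat\ell-\log N$. The log-likelihood of $\phi_1$ has second derivative at most $-N$, and $\int_0^1\alpha_1^N\,d\alpha_1=1/(N+1)$. Therefore

$$
p(\mathbf x|M)\le\frac{2}{N+1}\sqrt{\frac{2\pi}{N}}\;e^{\hat\ell},\qquad\text{and}\qquad FIC-\log p(\mathbf x|M)\ge\frac12\log N-O(1).
$$

Thus [4, Theorem 3] would be false if it were read as asserting a bounded error for all mixtures.

### 5.3 A Suboptimal Fixed Point

Fit two components $\mathcal N(\phi_c,1)$, with $\phi_c\in[-2,2]$, to data from $p^\star=\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$. Set $q_{nc}=\alpha_c=1/2$, and set both means equal to the sample mean. For large $N$ this is a converged point of FAB, and

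$$
\liminf_{N\to\infty}\frac{\hat\ell-\ell(\theta^{(T)})}{N}\ge KL\bigl(p^\star\,\|\,\mathcal N(0,1)\bigr)>0.
$$

By (9), its lower bound is inconsistent. Hence [4, Theorems 7 and 8] cannot hold at every converged point.

## 6 Summary and Future Work

FIC lies above BIC by the choice of one variational distribution. It lies below the marginal log-likelihood, up to $o(N)$, by integration over a box. These two bounds prove the consistency theorem of [4], and the same estimate determines when the FAB bound is consistent. The error is at most logarithmic for Lipschitz components, can be logarithmic for overfitted mixtures, and is bounded for regular ones.

Determining the coefficient of $\log N$ for general overfitted mixtures is left for future work. The present bounds control only its order.
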